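# Two Evaluations Can Match Full Information in Nonparametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $T^{o(1)}$, the minimax regret of contextual bandits with non-convex Lipschitz losses and $m\ge2$ evaluations per round against an oblivious adversary. For Lipschitz policies from $[0,1]^d$ to $[0,1]^p$, it is $\sqrt T+T^{1-1/d}+T(mT)^{-1/p}$. Two evaluations therefore give the full-information exponent exactly when $p\le\max\{d,2\}$, which includes scalar actions in every context dimension.

## 1 Introduction

In contextual bandits with multi-point feedback, a learner sees a context, tries a few actions at once, pays their average loss, and observes how their losses differ. Such feedback is available when two configurations of a system can be run on the same input, or when two simulations share their random numbers. How many evaluations per round does it take to learn as fast as if the whole loss function were revealed?

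For convex losses without contexts, two are enough [1]. The nonparametric, non-convex case is less understood. Consider Lipschitz losses, and Lipschitz policies from $d$-dimensional contexts to $p$-dimensional actions. With full information, the minimax regret is $T^{1-1/\max\{d,2\}}$ up to logarithms [7, 11, 15]. With one evaluation, discretization gives $\tilde O(T^{1-1/(d+p+2)})$ [7].

Eldowa and Gaillard [9] recently studied this problem with two evaluations. Their hierarchical discretization improves on the one-point rates. It reaches the full-information rate in some cases, notably when the policies are smooth enough or the dimension is low. To our knowledge, the minimax rate in general dimension was open.

We find this rate for every $d$, $p$ and $m$. Our contributions are these:

- We give a polynomial-time algorithm with regret $T^{o(1)}\big(\sqrt T+T^{1-1/d}+T(mT)^{-1/p}\big)$ (Theorem 1). It also handles Hölder policies of exponent at most one.
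- We show that each of the three terms is necessary (Theorem 2).
- We prove a black-box composition theorem (Theorem 3). When $N$ interleaved bandit problems are compared with one common model out of $K$, the leading term of the regret scales with $\sqrt{N+K}$. Selecting a model separately in each problem gives $\sqrt{NK}$.

**Discussion.** A rough calculation shows the obstacle. At scale $s$ there are $s^{-d}$ context cells and $s^{-p}$ actions, and nearby losses differ by $s$. Importance weighting then costs $s\sqrt{Ts^{-d-p}}$, and balancing this against $sT$ gives $T^{1-1/(d+p)}$. For $d=p=2$ that is $T^{3/4}$, whereas the true rate is $T^{1/2+o(1)}$.

We avoid the product of the two counts by testing each region of actions in only a few random cells. A region spreads to more cells when its tests beat the current predictions. This recovers a polylogarithmic fraction of the remaining regret, and stacking the procedure recovers the rest.

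The test locations must be independent of the losses, so we require an oblivious adversary, as in [7]. Our bounds leave a subpolynomial gap, and they do not exploit policy smoothness above one.

**Related work.** Hierarchies of learners over nested discretizations appear in [7, 9]. Our construction also uses these ideas:

- Restarting a base learner at a lower sampling rate, paid for by negative regret, comes from Corral [2].
- Stacking weak improvements is a form of online boosting [5].
- Peng and Zhang [14] combine stacking with random pools of experts to save memory against an oblivious adversary.
- Running two bandit algorithms against each other is the sparring technique of [3, 8].

## 2 Preliminaries

**Setting and key definitions.** Contexts lie in $[0,1]^d$ and actions in $[0,1]^p$, both with the sup norm. The adversary fixes $(x_t,\ell_t)_{t\le T}$ in advance, where each $\ell_t:[0,1]^p\to[0,1]$ is 1-Lipschitz. In round $t$ the learner sees $x_t$ and submits a list $\mathbf a_t$ of $m$ actions, with repetitions allowed. It pays their average loss, written $\ell_t(\mathbf a_t)$, and then observes the pairwise differences of their losses.

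We view an algorithm as a deterministic function of a random seed, its history and the current context. We can thus ask it for a *proposal* without changing its state. We *feed* it a round by playing its proposal and appending the outcome to its history.

**Definition 1.** A *$(C,\delta)$-learner* for a policy class $\Pi$ takes a horizon $n\le T$ and has the following guarantee. For every fixed sequence of at most $n$ rounds and every $\pi\in\Pi$, with probability at least $1-\delta$, its regret to $\pi$ on every prefix is at most $\sqrt{Cn}$.

**Composite policies.** We will approximate Lipschitz policies by applying one operation repeatedly.

**Definition 2.** Let a context set be partitioned into $N$ cells. For each cell $c$ and *model* $k\in[K]$, let $\Pi_{c,k}$ be a class of policies on $c$. The *composite class* is $\bigcup_k\prod_c\Pi_{c,k}$. Each of its members uses the same model in all cells.

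**The performance benchmark.** For $\beta\in(0,1]$, let $\Pi_\beta$ consist of the policies with $\|\pi(x)-\pi(x')\|\le\|x-x'\|^\beta$, and put $D=d/\beta$. The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t\le T}\ell_t(\mathbf a_t)-\inf_{\pi\in\Pi_\beta}\sum_{t\le T}\ell_t(\pi(x_t)).$$

**Miscellaneous notation.** A *baseline* is a sequence of action pairs $\mathbf b_t$. The *gain* of a sequence $\mathbf y_t$ on a set of rounds is $\sum_t(\ell_t(\mathbf b_t)-\ell_t(\mathbf y_t))$, summed over those rounds. Constants in Theorems 1 and 2 may depend on $d,p,\beta$. All other constants are absolute.

## 3 Algorithm

We construct a learner for a composite class. Appendix B applies the construction recursively. Its inputs are:

- a $(C,\delta)$-learner for each $\Pi_{c,k}$, using $m_0$ evaluations, with $m_0$ even;
- a number $v>0$ such that all these learners and policies take actions in one set on which every loss varies by at most $v$;
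- a horizon $n$, an integer $w\ge1$, and an integer confidence parameter $\lambda$.

The new learner uses $wm_0$ evaluations. If $n<N$, it plays a fixed action from that set. Assume from now on that $n\ge N$.

Let $u=\lceil n/N\rceil$. Split the rounds of each cell into consecutive groups of $u$, the last possibly shorter, and call each group a *task*. There are at most $2N$ tasks. Number them in order of appearance within $[Q]$, where $Q$ is the least power of two with $Q\ge2N$. Then $Q\le4N$ and $Qu\le8n$. For a large constant $c_0$, set
$$\bar C=C+c_0Kv^2\lambda^4,\qquad \rho(\alpha)=\frac{36\,\bar Cu}{\alpha^2}.$$

### 3.1 Testing one model in one task

To run a learner *at accuracy $\alpha$* in a task, give it horizon $\min\{u,\lceil2\rho(\alpha)u\rceil\}$. Ask for its proposal in every round of the task, and feed it with probability $\rho(\alpha)$. If its horizon is exhausted, it proposes a fixed action.

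A *meter at accuracy $\alpha$* estimates the gain of these proposals. With probability $\rho(\alpha)$, it plays a uniformly random entry $b$ of the baseline against a uniformly random entry $a$ of the proposal. It then adds $(\ell_t(b)-\ell_t(a))/\rho(\alpha)$ to its reading, which starts at zero.

> **Algorithm 1: Trial** of model $k$ at accuracy $\alpha$, in a task of cell $c$.
>
> For $r=0,1,\dots$, with $\alpha_r=2^r\alpha$:
> 1. If $\alpha_r\ge vu$, stay idle forever.
> 2. Start a fresh *copy* of the learner for $\Pi_{c,k}$ and a fresh meter, both at accuracy $\alpha_r$.
> 3. Check the reading after each round. If it is at least $2\alpha_r$, stop: the trial *succeeds*. If it is at most $-10\alpha_r$, discard the copy and the meter and move to $r+1$.

### 3.2 Improving a baseline

A *layer* takes a baseline and a parameter $H$, and outputs a new baseline. The available gain may be concentrated in a few tasks or spread over many. The layer therefore runs one *campaign* for each guess $M$ of their number.

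> **Algorithm 2: Layer** with parameter $H$.
>
> For each $M\in\{1,2,4,\dots,Q\}$, in parallel:
> 1. Let $\varphi_i=\min\{1,2^i\cdot8\lambda/M\}$, for $i$ from $0$ to the first index with $\varphi_i=1$.
> 2. To *open stage* $(k,i)$, draw a set $Z_{k,i}\subseteq[Q]$ containing each task independently with probability $\varphi_i$. From the next round on, run a trial of model $k$ at accuracy $H/M$ in each of these tasks. Initially, open $(k,0)$ for every $k$.
> 3. Stage $(k,i)$ is *cleared* once at least $\varphi_iM/2$ of its trials have succeeded. Process newly cleared stages one at a time. If the values $\varphi_i$ of all cleared stages sum to at least $1$, the campaign *closes* and opens no more stages. Otherwise, open $(k,i+1)$.
> 4. Each task has $S_M=\lceil16\lambda K/M\rceil+5\lambda$ *slots* for this campaign. A new trial takes the first unused slot, and is skipped if there is none.
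>
> In each task, run an *aggregator* at accuracy $H/(32\lambda Q)$. Its proposals are the layer's output.

The aggregator is the two-point experts algorithm of Lemma 7. Its experts are the baseline and all potential copies in the task, indexed by $(M,k,i,r)$. The expert of a copy follows that copy during its lifetime and follows the baseline at all other times.

### 3.3 Stacking layers and sharing evaluations

> **Algorithm 3: Composite learner.**
> 1. Let $H_0=\sqrt{c_1\lambda^6(N+K/w)\bar Cn}$, for a large constant $c_1$. Let $g$ be the least nonnegative integer with $2^gH_0\ge vn$.
> 2. For $H=2^gH_0,\dots,2H_0,H_0$, in this order, create $192\lambda^4$ layers. The first baseline repeats a fixed action. Each later baseline is the output of the preceding layer.
> 3. Give each layer its own fixed *segment* of $[0,w)$. The segment has one interval of length $\rho(H/(32\lambda Q))$ for the aggregator. It also has two intervals of length $\rho(H/M)$ for each slot of each campaign $M$.
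> 4. In round $t$, the current task uses these intervals. A live copy and its meter own the initial parts, of length $\rho(\alpha_r)$, of their slot's two intervals.
> 5. Draw $\omega_t$ uniformly from $[0,1)$. Each of the points $\omega_t,\omega_t+1,\dots,\omega_t+w-1$ gives its owner a block of $m_0$ evaluations. An unowned point inside a segment plays that layer's baseline. A point outside all segments plays the last layer's output.

A pair fills a block by repetition, and each owner sees feedback only from its own block. Step 5 is systematic sampling [12]: a half-open interval of length $\rho\le1$ receives one point with probability $\rho$, and none otherwise.

The segments are fixed, so no layer influences an earlier one. Likewise, an aggregator does not influence the trials of its own layer.

## 4 Performance guarantees

We state the results here and prove them in the appendices.

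**Theorem 1.** For all $m\ge2$ and $T\ge3$, there is an algorithm, running in time polynomial in $T$ and $m$, that on every sequence has
$$\mathrm{Reg}\le \exp\!\Big(O\big(\sqrt{\log T\log\log T}\big)\Big)\Big(\sqrt T+T^{1-1/D}+T(mT)^{-1/p}\Big).$$

**Theorem 2.** For every algorithm using $m$ evaluations per round, some sequence forces
$$\mathrm{Reg}=\Omega\big(\sqrt T+T^{1-1/D}+T(mT)^{-1/p}\big).$$
The first two terms are necessary even with full information.

For $m=2$, the minimax exponent is therefore $1-1/\max\{D,p,2\}$. It equals the full-information exponent when $p\le\max\{D,2\}$. For larger $p$, reaching that exponent takes $T^{p/\max\{D,2\}-1}$ evaluations per round, up to subpolynomial factors, and this many suffice.

Theorem 1 rests on the following guarantee.

**Theorem 3 (Informal).** With high probability, Algorithm 3 has regret $\tilde O\big(\sqrt{(N+K/w)(C+Kv^2)\,n}\big)$ to any fixed policy in the composite class.

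The product $NK$ still multiplies $v^2$, but it does not multiply $C$. It therefore does not compound when the construction is iterated.

## 5 Conclusion

Against an oblivious adversary, contexts and actions contribute separate terms to the multi-point regret, and extra evaluations reduce only the action term. It remains open whether the subpolynomial factor can be removed, and what the rate is for $\beta>1$.

## A Proof of Theorem 3

The formal statement is as follows.

**Theorem 4.** Suppose $T\ge2$, $N,K\le T$ and $8\log_2T\le\lambda\le T$. For an absolute constant $c_2$, Algorithm 3 is a $(C',\delta')$-learner for the composite class, with
$$C'=c_2\lambda^{16}(N+K/w)(C+Kv^2),\qquad \delta'=T^{c_2}(\delta+e^{-\lambda}).$$

If $n<N$, the regret is at most $vn\le\sqrt{Nv^2n}$ and we are done. So assume $n\ge N$. Fix the sequence, which also fixes the tasks. Fix a comparator $\pi$, and let $k^*$ be its model.

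### A.1 The schedule is feasible

We have $S_MM\le16\lambda(K+Q)$ and $\sum_MM\le2Q$. Hence a layer's segment has length
$$b(H)=\frac{36\bar Cu}{H^2}\Big((32\lambda Q)^2+2\sum_MS_MM^2\Big)=O\Big(\frac{\lambda^2(N+K)\bar Cn}{H^2}\Big).\tag{1}$$
The total length of all segments is $O(\lambda^6(N+K)\bar Cn/H_0^2)$. The longest single interval has length $O(\lambda^2N\bar Cn/H_0^2)$. For large $c_1$, these are at most $w$ and $1$ respectively.

In particular, every accuracy in use satisfies $\alpha\ge6\sqrt{\bar Cu}\ge v$. So a trial starts at most $\lambda$ copies, and $H$ takes at most $\lambda$ values.

Put $R=1+\log_2Q\le\lambda$. A layer has $R$ campaigns, and each model has at most $R$ stages per campaign. Each aggregator therefore has $J\le2K\lambda^3$ experts, and $\ln J\le\lambda$. By Lemma 7 and the choice of $c_0$, it is a $(\bar C,4Te^{-\lambda})$-learner.

### A.2 The good event

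Fix a layer and a campaign $M$. Let $U(\tau,t)$ be the set of tasks in which the gain of $\pi$ during rounds $(\tau,t]$ exceeds $4H/M$. Regard all sets $Z_{k,i}$ as drawn in advance and revealed when their stages open.

Let $\mathcal E$ be the event that the following hold in every layer and campaign.

- **(E1)** Every meter is always within its accuracy of its copy's gain.
- **(E2)** Every copy of model $k^*$ has regret to $\pi$ at most its accuracy, on every prefix of its lifetime. Every aggregator has regret to each expert at most its accuracy, on every prefix of its task.
- **(E3)** No trial is skipped.
- **(E4)** If $|U(\tau,t)|\ge M$, then $|Z_{k^*,i}\cap U(\tau,t)|\ge\varphi_iM/2$ for every $i$.
- **(E5)** For every $U\subseteq[Q]$ with $|U|\le M/(16\lambda)$, the values $\varphi_i$ of the stages $(k,i)$ with $|Z_{k,i}\cap U|\ge\varphi_iM/2$ sum to less than $1$.

There are $T^{O(1)}$ layers, tasks and experts. Lemmas 8 and 9 and a union bound give $\Pr(\mathcal E^c)\le T^{O(1)}(\delta+e^{-\lambda})$.

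### A.3 Trials and layers

**Lemma 5.** On $\mathcal E$, a trial at accuracy $\alpha$ has the following properties.

(a) If it succeeds, its last copy has gain at least $\alpha$.

(b) The gain of copy $r$ is always at least $-12\alpha_r$.

(c) If its model is $k^*$ and it has not yet succeeded, then the gain of $\pi$ in its task since the trial began is at most $4\alpha$.

*Proof.* Part (a) follows from (E1), since the final reading is at least $2\alpha_r$.

For (b), the reading exceeds $-10\alpha_r$ before each round of the copy's lifetime. The gain then exceeds $-11\alpha_r$, and one more round changes it by at most $v\le\alpha_r$.

For (c), a discarded copy $j$ has gain at most $-9\alpha_j$. By (E2), $\pi$ gains at most $-8\alpha_j$ during its lifetime. The current copy $r$ has gain less than $3\alpha_r$, so $\pi$ has gained at most $4\alpha_r$ since that copy started. If the trial has gone idle at step $r$, the same bound holds because $vu\le\alpha_r$. The total is at most
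$$4\cdot2^r\alpha-8(2^r-1)\alpha\le4\alpha.\qquad\square$$

Let $G_{\rm in}(t)$ and $G_{\rm out}(t)$ be the regrets to $\pi$ of a layer's baseline and output over the first $t$ rounds. Note that $G_{\rm in}(t)$ is also the gain of $\pi$ over those rounds.

**Lemma 6.** On $\mathcal E$, for every layer and every $t$,
$$G_{\rm out}(t)\le\max\Big\{6\lambda^3H,\ G_{\rm in}(t)-\frac{H}{32\lambda}\Big\}.$$

*Proof.* By (E2), the output's gain is at least the sum over tasks of the best expert's gain, minus $H/(32\lambda)$. The best gain in each task is nonnegative, because the baseline is an expert.

**Case 1: some campaign $M$ has closed by the end of round $t$.** Let $U$ be the set of tasks where one of its trials has succeeded. Each cleared stage has $|Z_{k,i}\cap U|\ge\varphi_iM/2$, and the values $\varphi_i$ of these stages sum to at least $1$. So (E5) gives $|U|>M/(16\lambda)$.

By Lemma 5(a), each task in $U$ has an expert with gain at least $H/M$. That expert keeps its gain, since it follows the baseline after the trial stops. Hence
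$$G_{\rm in}(t)-G_{\rm out}(t)\ge\frac H{16\lambda}-\frac H{32\lambda}=\frac H{32\lambda}.$$

**Case 2: no campaign has closed.** Fix $M$. Suppose the stages of $k^*$ opened after rounds $0=\tau_0<\dots<\tau_I\le t$, where $I<R$. Put $t_i=\tau_{i+1}-1$ for $i<I$, and $t_I=t$. Stage $i$ is not cleared at the end of round $t_i$.

By (E3) and Lemma 5(c), the trials of stage $i$ have succeeded by then in every task of $Z_{k^*,i}\cap U(\tau_i,t_i)$. So (E4) forces $|U(\tau_i,t_i)|\le M-1$.

The intervals $(\tau_i,t_i]$ cover $(0,t]$ except for $I$ rounds. Thus, in all but $R(M-1)$ tasks, the gain of $\pi$ on $(0,t]$ is at most
$$R(4H/M+v)\le5RH/M.$$

Now sort the tasks by this gain, in decreasing order. For each $M$, the tasks with ranks in $\big(R(M-1),R(2M-1)\big]$ contribute at most $RM\cdot5RH/M=5R^2H$. These $R$ ranges cover all tasks, so $G_{\rm in}(t)\le5R^3H$. Therefore $G_{\rm out}(t)\le5\lambda^3H+H/(32\lambda)\le6\lambda^3H$. $\square$

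### A.4 Proof of Theorem 4

Work on $\mathcal E$ and fix $t$. The first baseline has regret at most $vn\le2^gH_0$.

Suppose the layers with parameter $H$ start from regret at most $12\lambda^3H$. By Lemma 6, all their outputs obey the same bound. After $192\lambda^4$ layers, the regret is at most $6\lambda^3H=12\lambda^3(H/2)$. By induction, every layer has
$$G_{\rm in}(t),\ G_{\rm out}(t)\le12\lambda^3H,\tag{2}$$
and the last output has regret at most $6\lambda^3H_0$.

It remains to bound the regret of the actions actually played. Average over $\omega_t$ and the meters' current draws. The regret of a round becomes $1/w$ times the integral, over $y\in[0,w)$, of the expected regret of the block assigned to $y$.

Sum this integral over the first $t$ rounds and restrict it to one layer's segment. Write $\rho_{\rm agg}$ for the length of the aggregator's interval. A meter's block has, in expectation, half the gain of its copy's block. So the segment contributes exactly
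$$\big(b(H)-\rho_{\rm agg}\big)G_{\rm in}(t)+\rho_{\rm agg}G_{\rm out}(t)-\frac32\sum_{\rm copies}\rho(\alpha_r)\cdot(\text{gain of the copy up to }t).$$

By (1) and (2), the first two terms total $O(\lambda^5(N+K)\bar Cn/H)$.

By Lemma 5(b), a trial in campaign $M$ adds at most $18\sum_r\rho(\alpha_r)\alpha_r=O(\bar CuM/H)$ to the last term. Campaign $M$ has at most $QS_M$ trials. The last term is therefore at most
$$O\Big(\frac{\bar CuQ}{H}\sum_MS_MM\Big)=O\Big(\frac{\lambda^2(N+K)\bar Cn}{H}\Big).$$

Sum over the layers, add the part of $[0,w)$ outside the segments, and divide by $w$. The result is at most
$$O\Big(\frac{\lambda^9(N+K)\bar Cn}{wH_0}\Big)+6\lambda^3H_0=O(\lambda^3H_0).$$

The realized regret differs from this sum of conditional expectations by a martingale with increments bounded by $v$. By (3) below, except with probability $2e^{-\lambda}$, the difference is at most $2v\sqrt{n\lambda}+v\lambda=O(H_0)$ for all $t$.

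So the regret on every prefix is $O(\lambda^3H_0)$, and $\lambda^6H_0^2=O\big(\lambda^{16}(N+K/w)(C+Kv^2)n\big)$. $\square$

## B Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

We may assume that $T$ is large. Extend each loss to $\mathbb R^p$ by projecting its argument onto $[0,1]^p$, which preserves the Lipschitz property. Define
$$B=2^{\lceil\sqrt{\log T\log\log T}\rceil},\quad N=\lceil B^{1/\beta}\rceil^d,\quad K=(2B)^p,\quad \lambda=\lceil\log_2^2T\rceil,$$
$$\varepsilon=\max\{T^{-1/D},(mT)^{-1/p}\},\qquad s_j=B^{1-j}.$$
Let $L$ be the least positive integer with $B^{-L}\le\varepsilon$. Then $L=O(\log T/\log B)$.

**The hierarchy.** The level-0 cell is $[0,1]^d$, and each cell splits into $N$ equal subcubes at the next level. A level-$j$ *box* is a cube in $\mathbb R^p$ with side $2s_j$ and corners in $s_j\mathbb Z^p$. Its *children* are the level-$(j+1)$ boxes it contains. There are at most $K$ of them, and we repeat some to get exactly $K$. The root box is $[0,2B]^p$.

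For a cell $c$ and a box $b$ of level $L$, let $\mathcal P_L(c,b)$ contain only the constant policy at the center of $b$. For $j<L$, let
$$\mathcal P_j(c,b)=\bigcup_{b'\text{ child of }b}\ \prod_{c'\text{ subcell of }c}\mathcal P_{j+1}(c',b').$$

**Approximation.** We claim that if $\pi\in\Pi_\beta$ and $\pi(c)\subseteq b$, then some member of $\mathcal P_j(c,b)$ is within $s_L$ of $\pi$ throughout $c$. This is clear for $j=L$. For $j<L$, the set $\pi(c)$ has diameter at most $B^{-j}=s_{j+1}$, so it lies in a child $b'$ of $b$. Applying the claim to each subcell with this $b'$ completes the induction.

Competing with the root class instead of $\Pi_\beta$ therefore costs at most $s_LT\le B\varepsilon T$.

**Allocating evaluations.** Let $m'$ be the largest power of two not exceeding $m$. Let $W$ be the largest power of two not exceeding $\max\{1,K/N\}$. Define integers $w_j\ge1$ by
$$w_0\cdots w_j=\min\{W^{j+1},m'/2\}.$$
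Then
$$\prod_{i\le j}(N+K/w_i)\le(4N)^{j+1}+\frac{4(2K)^{j+1}}m.$$
Indeed, if $K<N$, each factor is at most $2N$. Otherwise each factor is at most $2K/w_i$, and we use $W>K/(2N)$ and $m'/2>m/4$.

**The recursion.** At level $L$, playing the center twice is a $(0,0)$-learner. At level $j<L$, apply Theorem 4 with $w=w_j$ and $v=2s_j$. With $\Lambda=c_2\lambda^{16}$, we obtain $(C_j,\delta_j)$-learners where
$$C_j=\Lambda(N+K/w_j)(C_{j+1}+4Ks_j^2),\qquad\delta_j=T^{c_2}(\delta_{j+1}+e^{-\lambda}).$$
The root learner uses $2w_0\cdots w_{L-1}\le m$ evaluations. We fill any remaining positions with uniformly random entries of its list, which leaves the expected loss unchanged.

For large $T$ we have $\delta_0\le LT^{c_2L}e^{-\lambda}\le1/T$. Unrolling the recursion for $C_j$, and using $N\le2^dB^D$, gives
$$C_0\le F\sum_{j<L}\Big(B^{j(D-2)}+\frac{B^{j(p-2)}}m\Big),$$
where
$$F=B^{O(1)}\big(O(\Lambda)\big)^L=\exp\!\Big(O\big(\sqrt{\log T\log\log T}\big)\Big).$$

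For $j<L$ we have $1\le B^j\le1/\varepsilon$. Also $\varepsilon^{-D}\le T$ and $\varepsilon^{-p}\le mT$. So each of the two summands is at most $1+\varepsilon^2T$, and
$$\mathrm{Reg}\le\sqrt{2FL(1+\varepsilon^2T)T}+\delta_0T+B\varepsilon T.$$
This is the claimed bound.

Finally, each instance of Algorithm 3 creates at most $NK\lambda^{O(1)}$ copies. The whole recursion thus has $T^{O(1)}$ instances, and the running time is polynomial. $\square$

### B.2 Proof of Theorem 2

It suffices to force each term separately, using a random sequence. The constructions are standard, and the second follows [11].

For the first two terms, let $\ell_t(a)=\frac12+\sigma_t(a_1-\frac12)$, with independent uniform signs $\sigma_t$. Every algorithm has expected loss $T/2$, even with full information.

**The term $\sqrt T$.** The best constant policy has expected loss $T/2-\frac12\mathbb E|\sum_t\sigma_t|=T/2-\Omega(\sqrt T)$.

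**The term $T^{1-1/D}$.** Take $T$ distinct contexts from a grid with spacing $1/\lceil T^{1/d}\rceil$, and let $h=\lceil T^{1/d}\rceil^{-\beta}$. The values $\pi_1(x_t)=\frac12-\sigma_th/2$ satisfy the Hölder condition. Extend them to the cube by McShane's theorem [13], clip to $[0,1]$, and keep the other coordinates constant. The resulting policy has loss $T/2-hT/2$.

**The term $T(mT)^{-1/p}$.** Split the action cube into $q^p$ equal subcubes, where $q=\lceil(2mT)^{1/p}\rceil$. Let $z$ be the center of a uniformly random subcube, and let $h=1/(2q)$. Use $\ell_t(a)=\min\{\|a-z\|,h\}$ in every round, so the constant policy $z$ has zero loss.

Fix the algorithm's seed and run it on the constant loss $h$. Its $mT$ evaluations meet the interiors of at most half the subcubes. So with probability at least $1/2$, the actual run is identical and costs $hT$. The expected regret is at least $hT/2$. $\square$

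## C Concentration inequalities

We use this form of Freedman's inequality [10]. Suppose martingale differences satisfy $|X_t|\le b$, and their conditional variances sum to at most $V$. Then, except with probability $2e^{-\lambda}$,
$$\max_t\Big|\sum_{\tau\le t}X_\tau\Big|\le2\sqrt{V\lambda}+b\lambda.\tag{3}$$

We also use the guarantee of Exp3.P [4], in the form of [6, Theorem 3.2]. With $J$ arms, $n$ rounds and adaptively chosen losses in $[0,1]$, its regret is at most $5.15\sqrt{nJ\ln(J/\gamma)}$ with probability at least $1-\gamma$.

**Lemma 7 (Aggregator).** Suppose each context includes lists proposed by $J$ experts, with $\ln J\le\lambda$, and each loss varies by at most $v$ over their entries. There is an $(O(Jv^2\lambda),\,4Te^{-\lambda})$-learner for these experts that uses two evaluations.

*Proof.* In each round, draw a uniformly random entry $y_j$ of each expert's list. Two independent instances of Exp3.P, with $\gamma=e^{-\lambda}$, choose indices $j_1$ and $j_2$. Play $(y_{j_1},y_{j_2})$.

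The first instance faces the loss vector $j\mapsto\ell_t(y_j)-\ell_t(y_{j_2})$, rescaled from $[-v,v]$ to $[0,1]$. The second instance is treated symmetrically. Each observes the loss of its own choice, and the subtracted term cancels in its regret.

To handle a prefix, apply the guarantee to the sequence whose later losses are equal across arms. A union bound over both instances and all prefixes gives regret $O(v\sqrt{Jn\lambda})$ to the drawn entries, except with probability $2ne^{-\lambda}$. For a fixed expert, the maximal Azuma inequality shows that replacing its drawn entries by its lists costs at most $v\sqrt{2n\lambda}$, except with probability $2e^{-\lambda}$. $\square$

**Lemma 8 (Subsampling).** In Algorithm 3, each meter satisfies (E1) except with probability $2e^{-\lambda}$. Each copy or aggregator that is a $(\bar C,\gamma)$-learner satisfies (E2), for a fixed comparator in its class, except with probability $\gamma+3e^{-\lambda}$.

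*Proof.* Condition on the history when the component starts, and imagine that it runs to the end of its task. Let $\alpha$ be its accuracy and $\rho=\rho(\alpha)$.

If $\alpha\ge vu$, no meter is started and (E2) is trivial. Otherwise $\rho u>36\lambda$, because $\bar C\ge v^2\lambda$. Let $I_t$ indicate that the component receives a block in round $t$. Its interval is now fixed, so these indicators are independent Bernoulli$(\rho)$ variables.

A meter's error is a martingale with increments at most $2v/\rho$ and total conditional variance at most $v^2u/\rho$. By (3), the error is at most
$$4v\sqrt{u\lambda/\rho}\le4\sqrt{\bar Cu/\rho}=2\alpha/3.$$

For a learner, let $\Delta_t\in[-v,v]$ be the regret of its proposal in round $t$. It is determined before $\omega_t$ is drawn. The same calculation gives $|\sum_t\Delta_t-\sum_tI_t\Delta_t/\rho|\le2\alpha/3$ on all prefixes.

By a Chernoff bound, the learner is fed at most $2\rho u$ rounds, except with probability $e^{-\lambda}$. The sequence it is fed is independent of its seed. For a copy, that sequence depends only on the fixed data and the $\omega_t$. For an aggregator, it also depends on the experts, which the aggregator does not influence.

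Definition 1 therefore applies, and gives $\sum_tI_t\Delta_t\le\sqrt{3\bar C\rho u}<\rho\alpha/3$ on all prefixes. Combining the two bounds proves the claim. $\square$

**Lemma 9 (Random test locations).** In each campaign, (E3), (E4) and (E5) hold except with probability $(Q+Rn^2+1)e^{-\lambda}$.

*Proof.* **(E3).** The values $\varphi_i$ of the initial stages sum to at most $8\lambda K/M$. Each later stage has at most twice the value of the stage that triggered it, and the triggering values sum to less than $1$. So the total over opened stages is at most $8\lambda K/M+2$.

Fix a task $q$. As stages open, $\exp\sum(\mathbf 1[q\in Z_{k,i}]-2\varphi_i)$ is a supermartingale. Except with probability $e^{-\lambda}$, the task therefore receives at most $16\lambda K/M+4+\lambda\le S_M$ trials. Take a union bound over tasks.

**(E4).** The sets $U(\tau,t)$ are determined by the layer's baseline, which is independent of the layer's sets $Z_{k,i}$. Condition on the baseline. If $\varphi_i=1$, the claim is immediate. Otherwise $\varphi_iM\ge8\lambda$, and a Chernoff bound gives failure probability at most $e^{-\varphi_iM/8}\le e^{-\lambda}$. Take a union bound over $i,\tau,t$.

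**(E5).** If $M<16\lambda$, then $U$ is empty and there is nothing to prove. Otherwise $\varphi_iM\ge8\lambda$ for all $i$. By monotonicity, it suffices to consider sets of size $\lfloor M/(16\lambda)\rfloor$. For such a set $U$, the binomial tail bound gives
$$\Pr\big(|Z_{k,i}\cap U|\ge\varphi_iM/2\big)\le\Big(\frac{2e|U|}M\Big)^{\varphi_iM/2}\le e^{-\varphi_iM}.$$
Let $Y$ be the sum of $\varphi_i$ over the stages for which this event occurs. The sets $Z_{k,i}$ are independent, so
$$\mathbb E\,e^{MY/2}\le\prod_{k,i}\big(1+e^{-\varphi_iM/2}\big)\le\exp(KRe^{-4\lambda})\le2.$$
Hence $\Pr(Y\ge1)\le2e^{-M/2}$. There are at most $Q^{M/(16\lambda)}\le e^{M/16}$ choices of $U$, so the total failure probability is at most $2e^{-7M/16}\le e^{-\lambda}$. $\square$
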